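# Minimax Estimation of Participant-Specific Confounding in Gaussian Multilevel Mediation

Claude

*Autonomous unpublished manuscript*

**Summary.** The multilevel mediation model of Zhao and Luo represents unmeasured confounding by an error correlation $\delta$ common to all participants. They asked whether $\delta$ could instead be a random effect. We answer this for their model with independent normal coefficients, taking the error parameters to be independent of the coefficients and the error scales to be bounded above and below. For correlations bounded away from $\pm1$, three trials per session identify the whole distribution of $\delta$. If, in addition, $\delta$ varies only between participants, the minimax Wasserstein risk for this distribution, from $N$ participants with $K$ sessions of $n\ge3$ trials, has exact order
$$N^{-1/2}+\{(K+\log N)\log N\}^{-1/2}.$$
Further trials never improve the rate, and further sessions improve it only beyond $\log N$. In the same setting, constancy of $\delta$ is testable, and the smallest detectable standard deviation has order $N^{-1/2}+K^{-1/2}N^{-1/4}$. With a moment condition in place of the bound on $\delta$, and enough trials, we also find the exact minimax constant for fixed $K$ and for $\log N\ll K=N^{o(1)}$.

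*Keywords*: Confounding; Minimax lower bound; Multilevel model; Random effects; Wasserstein distance

## 1. Introduction

Randomizing a treatment does not randomize its mediator. In a linear structural equation model, a hidden common cause of the mediator and the outcome appears as a correlation $\delta$ between two error terms. One experiment cannot identify $\delta$, so it is usually treated as a sensitivity parameter (Imai et al., 2010). Zhao and Luo (2014) showed that it becomes identifiable when the experiment is repeated on many participants, provided that they all share the same $\delta$. Their time series extension (Zhao and Luo, 2019) keeps this assumption.

In their functional magnetic resonance imaging study, the confounders include head motion and spontaneous brain activity, which plausibly differ from person to person. Zhao and Luo describe a common $\delta$ as a minimal requirement for identification (their Section 2.2) and regard it as uncheckable (Section F.5). They leave open whether a random effects model for $\delta$ is identifiable (Sections 6 and F.5). We ask how much the same design can reveal when $\delta$ varies.

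Related work concerns causal effects rather than the distribution of confounding. Effects can be identified from heteroskedasticity (Klein and Vella, 2010; Sun and Ye, 2023), or from first-stage effects that are unrelated to direct effects (Kolesár et al., 2015; Bibaut et al., 2024). The latter principle also underlies our construction.

The closest statistical results concern mixing distributions. With infinitely many trials and one session, our problem becomes a random coefficient regression (Beran and Hall, 1992; Holzmann and Meister, 2020). With three trials, the regressor is measured with error and is multiplied by an unknown ratio of error scales that cannot be estimated consistently. For deconvolution with known normal noise, the Wasserstein rate is $(\log N)^{-1/2}$ under moment conditions (Dedecker and Michel, 2013) and $\log\log N/\log N$ under bounded support (Wu and Yang, 2020). For $N$ coins tossed $K$ times each, it is $1/K$ when $K\lesssim\log N$, and $(K\log N)^{-1/2}$ over a polynomial range above that (Tian et al., 2017; Vinayak et al., 2019). Kania et al. (2025) study testing in that binomial model. To our knowledge, no rate is known for the distribution of $\delta$.

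We make three contributions, under the assumptions of Section 2. First, we identify the distribution of bounded confounding nonparametrically, through unbiased estimators whose norms grow only geometrically with the order of the moment estimated. Second, for participant-specific confounding, we prove matching upper and lower bounds for all $N\ge3$, $K\ge1$ and $n\ge3$. For fixed $K$ the rate is $1/\log N$, faster than both deconvolution rates above, although the error scales are unknown. Exact constants follow in two many-trial regimes. Third, we construct a rate-optimal test of constant confounding across participants.

Section 2 sets out the model, Section 3 gives the procedures and theorems, and Section 4 discusses them. All proofs are in the supplement.

## 2. Model

For session $k\le K$ of participant $i\le N$, the vectors of treatments, mediators and outcomes satisfy
$$\mathbf M_{ik}=\mathbf Z_{ik}A_{ik}+\mathbf E_{1ik},\qquad \mathbf R_{ik}=\mathbf Z_{ik}C_{ik}+\mathbf M_{ik}B_{ik}+\mathbf E_{2ik}.\tag{1}$$
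Given all session parameters, the error pairs of different trials are independent and centred normal, with standard deviations $\sigma_{1ik},\sigma_{2ik}$ and correlation $\delta_{ik}$.

### 2.1. First-level model

Drop the indices and define the *error parameters*
$$\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \sigma=\sigma_1,\qquad v=\sigma_2\sqrt{1-\delta^2}.$$
Put $s=v/\sigma$. For a standard normal vector $\boldsymbol\xi$ independent of $\mathbf M$,
$$\mathbf R=\mathbf Z(C-\tau sA)+\mathbf M(B+\tau s)+v\boldsymbol\xi.\tag{2}$$

Let $q=|\mathbf Z|^2$. Choose $d\ge2$ orthonormal vectors orthogonal to $\mathbf Z$, and let $\mathbf x,\mathbf y\in\mathbb R^d$ be the corresponding coordinates of $\mathbf M,\mathbf R$. Put
$$X=\frac{\mathbf Z^\top\mathbf M}{q},\quad \rho=|\mathbf x|,\quad \tilde B=\frac{\mathbf x^\top\mathbf y}{\rho^2},\quad r=|\mathbf y-\tilde B\mathbf x|,\quad \tilde C=\frac{\mathbf Z^\top\mathbf R}{q}-\tilde BX.$$
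For maximal $d$ these are the Baron–Kenny estimates and residual norms. By (2),
$$X=A+\frac{\sigma\xi_1}{\sqrt q},\quad \rho=\sigma\chi_d,\quad r=v\chi_{d-1},\quad \tilde C=C-\tau sA+\frac{v\xi_2}{\sqrt q}-\frac{vX\xi_3}{\rho}.\tag{3}$$
The three standard normal variables and the two chi variables are independent of one another and of the session parameters.

### 2.2. Higher-level model and assumptions

We use the mixed model of Zhao and Luo with diagonal covariance matrices, the case on which they focus. The vectors $\mathbf A_i=(A_{ik})_k$, $\mathbf B_i$ and $\mathbf C_i$, $i\le N$, are mutually independent and normal. Their means are $A_0\mathbf 1,B_0\mathbf 1,C_0\mathbf 1$ and their covariances are $\Theta_\alpha,\Theta_\beta,\Theta_\gamma$. Here
$$\Theta_\alpha=\lambda_\alpha^2\mathbf I_K+\psi_\alpha^2\mathbf 1\mathbf 1^\top$$
is the sum of a session component and a participant component, and similarly for $\beta$ and $\gamma$. The case $K=1$ is their two-level model. Write $\vartheta$ for the three means and six variance components. We assume the following.

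- (B1) The treatments are fixed. Every session has at least $n\ge3$ trials, and $q_{ik}\ge q_0n$ with $q_0>0$.
- (B2) The means lie in $[-b_0,b_0]$ and the variance components in $[1/b_0,b_0]$.
- (B3) The arrays $(\tau_{ik},\sigma_{ik},v_{ik})_{k\le K}$ are independent draws from an unknown law $G$, independent of the coefficients. They satisfy $0<\sigma_-\le\sigma_{ik}\le\sigma_+$ and $0<v_-\le v_{ik}\le v_+$.
- (B4) Confounding is participant-specific: $\tau_{ik}=\tau_i$.

The error scales may change between sessions and depend arbitrarily on $\tau_i$. For fixed $\tau_+>0$, let $\mathcal G_\infty$ be the class of laws satisfying (B3), (B4) and $|\tau_i|\le\tau_+$. Define $\mathcal G_4$ in the same way with $\mathbb E\tau_i^4\le\tau_+^4$.

Some restriction on the dependence among the coefficients is necessary. Replacing $(B,C,\tau s)$ by $(B-t,C+tA,\tau s+t)$ leaves (2) unchanged, so the law of $\delta$ is not identified in the mixed model with unrestricted covariance matrices.

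Let $F$ be the distribution function of $\tau_i$. Our loss is the Wasserstein-1 distance between the estimated and true laws of $\delta_i$,
$$\mathcal W(\hat F,F)=\int|\hat F(u)-F(u)|(1+u^2)^{-3/2}\,du.$$
Every estimate is understood to be truncated to $[0,1]$ and rearranged increasingly on the $\delta$ scale. This gives a distribution function without increasing the loss (Chernozhukov et al., 2009).

Throughout, $N\ge3$, $L=\log N$ and $s_0=v_-/\sigma_+$. The generic constant $c$, and the constants in $\lesssim$ and $\asymp$, depend only on $q_0,b_0,\sigma_\pm,v_\pm,\tau_+$.

## 3. Method

### 3.1. Method for the first-level model

In this subsection $d=2$, which needs only three trials. By (3), the statistic $S=-\rho\tilde C$ satisfies
$$S=\chi_2\Delta+vX\xi_3,\qquad \Delta=v\tau A-\sigma C-\sigma v\xi_2/\sqrt q.\tag{4}$$
Although $\sigma,v,\Delta$ are unobserved, every polynomial in them has an unbiased estimator. Let $\nu_d(p)=\mathbb E\chi_d^p$, and let $\iota_p=\mathbb E(\mathrm i\xi)^p$ for standard normal $\xi$.

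**Lemma 1.** *For integers $a,b,j\ge0$, the statistic*
$$P_{a,b,j}=\frac{\rho^a}{\nu_2(a+j)}\sum_{p=0}^j\binom jp\iota_pS^{j-p}X^p\frac{r^{p+b}}{\nu_1(p+b)}$$
*has mean $\sigma^av^b\Delta^j$, conditionally on the session parameters and $\xi_1,\xi_2$.*

To remove the noise in $X$ we use the complex-variable device of Stefanski (1989). Put $U=X+\mathrm i\sigma\xi/\sqrt q$, where $\xi$ is a further standard normal variable. Then $U-A$ and $(U-A)^2$ both have mean zero. In a session whose $\Delta$ is used, $\xi$ is generated independently by the statistician. In any other session we take $\sigma\xi$ to be the first coordinate $x_1$ of $\mathbf x$, so that $U$ is observed.

Let $\mathcal F$ be a $\sigma$-field generated by the error parameters and possibly the participant effects. Call three sessions a *triple* if, given $\mathcal F$, their coefficients $A_1,A_2,A_3$ are independent $\mathcal N(A^\dagger,\lambda^2)$, and $C_1$ is an independent normal variable with mean $C^\dagger$. With $\omega=e^{2\pi\mathrm i/3}$, set
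$$W=U_1+\omega U_2+\omega^2U_3,\qquad D=\Delta_1-uv_1U_1.$$
Expand $(WD)^m/m!$ in the monomials $\sigma_1^av_1^b\Delta_1^j$ of the first session, replace each by $P_{a,b,j}$, and take the real part. The resulting statistic $Q_m(u)$ is a polynomial in $u$ of degree at most $m$, and $Q_0=1$.

**Lemma 2.** *Assume (B1)–(B3) and $|\tau_1|,|u|\le\tau_+$. Put $\mu=1+|A^\dagger|+|C^\dagger|$. For all $m\ge0$,*
$$\mathbb E\{Q_m(u)\mid\mathcal F\}=\{\lambda^2v_1(\tau_1-u)\}^m,\qquad \mathbb E\{Q_m(u)^2\mid\mathcal F\}^{1/2}\le(c\mu)^m.$$

The unknown positive factor $\lambda^2v_1$ does not affect the sign of $\tau_1-u$. We can therefore recover the distribution function without estimating any error scale. The same construction answers the identifiability question, even without (B4).

**Theorem 1.** *Assume (B1)–(B3) and $|\tau_{ik}|\le\tau_+$, with $\vartheta$ and $G$ unknown. The distribution of the data determines the joint law of $(\delta_{i1},\dots,\delta_{iK})$.*

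### 3.2. Method for the multilevel model

We arrange the data into $N'$ independent units of $K'$ triples each, in one of two ways.

*Scheme I.* A unit is one triple, made from the first sessions of three participants. Thus $N'=\lfloor N/3\rfloor$, $K'=1$, and $\mathcal F$ is generated by the error parameters. We write $\tau_i$ for the value of the first participant in unit $i$, and put $\hat\mu_i=1$.

*Scheme II* ($K\ge4$). A unit is one participant, with $K'=\lfloor K/4\rfloor$ disjoint triples and $K'$ further pilot sessions. Here $N'=N$, and $\mathcal F$ also contains the participant effects. Writing av for an average over the pilot sessions, put
$$\hat\mu_i=1+\mathrm{av}(X^2)^{1/2}+\mathrm{av}(S^2+X^2+\rho^2)^{1/2}/\mathrm{av}(\rho).$$

Let $\zeta$ have density proportional to $\{\sin(x/4)/x\}^4$. Then $\mathbb E|\zeta|<\infty$, and its characteristic function $\kappa$ is continuously differentiable and vanishes outside $(-1,1)$.

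> **Algorithm 1.** *Estimation from three or more trials per session.*
>
> 1. Use Scheme I if $K<4L$, and Scheme II otherwise. For a small constant $c_0>0$, put $T=c_0\sqrt{L(K+L)}$ and $T_i=T/\hat\mu_i$.
> 2. With $Q_{m,ik}$ computed from triple $k$ of unit $i$, form
> $$\hat f_i(t,u)=\prod_{k=1}^{K'}\sum_{m\ge0}\frac{(\mathrm it/K')^m}{m!}Q_{m,ik}(u).$$
> 3. For $|u|<\tau_+$, let $\hat F(u)$ be the average over units of
> $$\hat F_i(u)=\frac12-\frac1\pi\int_0^{T_i}\operatorname{Im}\hat f_i(t,u)\,\kappa(t/T_i)\frac{dt}t.$$
> Set $\hat F=0$ to the left of this interval and $\hat F=1$ to the right.

The individual bandwidths matter. A participant with a large $\mu_i$ supplies noisier moment estimates and is smoothed more heavily.

**Theorem 2.** *Assume (B1)–(B4). For all $N\ge3$, $K\ge1$ and $n\ge3$,*
$$\inf_{\hat F}\ \sup_{\vartheta,\ G\in\mathcal G_\infty}\mathbb E\,\mathcal W(\hat F,F)\ \asymp\ \frac1{\sqrt N}+\frac1{\sqrt{(K+\log N)\log N}}.$$
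*Algorithm 1 attains this order for any sufficiently small fixed $c_0$. The lower bound holds even if $\vartheta$ and all $\sigma_{ik},v_{ik}$ are known.*

The rate is thus $1/\log N$ for $K\le\log N$, then $(K\log N)^{-1/2}$ up to $K=N/\log N$, and $N^{-1/2}$ thereafter. It does not involve $n$.

### 3.3. An alternative estimator attaining the exact constant

With many trials, the leading constant can be found. Let $\eta^2$ be the largest eigenvalue of $\Theta_\gamma^{-1}\Theta_\alpha$. For $K\ge2$,
$$\eta^2=\max\left\{\frac{\lambda_\alpha^2}{\lambda_\gamma^2},\ \frac{\lambda_\alpha^2+K\psi_\alpha^2}{\lambda_\gamma^2+K\psi_\gamma^2}\right\},$$
and for $K=1$ only the second ratio occurs.

**Theorem 3.** *Assume (B1)–(B4), fix $\vartheta$, and let $N\to\infty$ with $n/\{L(K+L)\}\to\infty$. Suppose that either*

*(a) $K$ is fixed, and $T_*=s_0\eta L/\sqrt2$; or*

*(b) $K/L\to\infty$ and $\log K=o(L)$, and $T_*=s_0(\lambda_\alpha/\lambda_\gamma)\sqrt{KL}$.*

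*Then*
$$\inf_{\hat F}\sup_{G\in\mathcal G_4}\mathbb E\,\mathcal W(\hat F,F)=\{1+o(1)\}\frac{\pi}{2T_*}.$$
*Algorithm 2 attains this risk without knowing $\vartheta$.*

> **Algorithm 2.** *Estimation from many trials, with $d=n-1$.*
>
> 1. Estimate $C_0,\Theta_\alpha,\Theta_\gamma$ from half of the participants by the moment method of Section A.5. Apply the remaining steps to the other half, with these estimates plugged in.
> 2. In case (a), let $\mathbf e$ be a common unit eigenvector of $\Theta_\alpha$ and $\Theta_\gamma$ whose eigenvalues $\varsigma_\alpha^2,\varsigma_\gamma^2$ have ratio $\eta^2$. Keep only participants with $\mathbf e^\top\mathbf X_i\ge\varsigma_\alpha\sqrt L$, and put $V_*=s_0\varsigma_\alpha\sqrt L$.
> In case (b), keep everyone and let $\mathbf e$ be the unit vector along $\mathbf X_i-\bar X_i\mathbf 1$. Put $\varsigma_\gamma=\lambda_\gamma$ and $V_*=s_0\lambda_\alpha\sqrt K$.
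> 3. Put $\varepsilon=L^{-1/8}+2L^{-1}\log K$, $T=(1-\varepsilon)^2T_*$ and $V_0=(1-\varepsilon)V_*$. Compute
> $$V_i=\sum_ke_kX_{ik}\frac{r_{ik}}{\rho_{ik}},\qquad \bar V_i=\max(V_i,V_0),\qquad Y_i=-\frac{\mathbf e^\top(\tilde{\mathbf C}_i-C_0\mathbf 1)}{\bar V_i}.$$
> 4. Average over the retained participants the functions
> $$\hat F_i(u)=\frac12+\frac12\int_0^1\sin\{tT(u-Y_i)\}\exp\left(\frac{t^2T^2\varsigma_\gamma^2}{2\bar V_i^2}\right)\cot\frac{\pi t}2\,dt.$$

For fixed $K$, the final average uses only the $N^{1/2+o(1)}$ participants with the most extreme treatment–mediator effects. The kernel is the classical extremal one for $L^1$ approximation of a step function (Vaaler, 1985). The correction by a unit-specific noise variance is related to heteroscedastic deconvolution (Delaigle and Meister, 2008).

### 3.4. Inference

To test whether $\delta_i$ is constant, use Scheme I if $K\le3$ and Scheme II otherwise. Define
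$$\hat\Omega(u)=\frac1{N'K'^2}\sum_i\Big\{\sum_kQ_{2,ik}(u)+\sum_{k\ne l}Q_{1,ik}(u)Q_{1,il}(u)\Big\}.$$
The test rejects when $\min_{|u|\le\tau_+}\hat\Omega(u)>c_*/(K\sqrt N)$.

**Theorem 4.** *Assume (B1)–(B4) with $G\in\mathcal G_\infty$. Consider testing $\mathrm{sd}(\delta_i)=0$ against*
$$\mathrm{sd}(\delta_i)\ge b\,(N^{-1/2}+K^{-1/2}N^{-1/4}).$$
*For every $\alpha\in(0,1)$ there are positive constants $c_*,b_1,b_2$, free of $N,K,n$, with the following properties. If $b\ge b_2$, the two worst-case error probabilities of this test sum to at most $\alpha$. If $b\le b_1$, they sum to at least $1-\alpha$ for every test.*

## 4. Discussion

Within the Gaussian model with independent coefficients, the design of Zhao and Luo supports a nonparametric random effect for $\delta$. Variation between participants can be detected at a polynomial rate. Learning its shape is much harder: with a fixed number of sessions, halving the leading term in Theorem 3 requires squaring the number of participants.

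The limitation arises because information about confounding comes from variation in the coefficients, which more trials cannot supply. Lemma 3 below also bounds the Fisher information for a common $\tau$ by $cNK$. The $\sqrt{Nn}$ rate stated by Zhao and Luo therefore cannot hold uniformly under (B2), and we make no use of it.

Our constructions rely on normality, and we have not assessed their finite-sample performance. We leave open the rate with two trials per session, and the exact constant when $n$ is fixed or $K\asymp\log N$.

# Supplement

## A. Theory and proof

### A.1. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Averaging over $r=v\chi_1$ turns the sum into $v^b\mathbb E_{\xi'}(S+\mathrm ivX\xi')^j$, where $\xi'$ is a new standard normal variable. By (4),
$$S+\mathrm ivX\xi'=\chi_2\Delta+vX(\xi_3+\mathrm i\xi').$$
All positive powers of $\xi_3+\mathrm i\xi'$ have mean zero, by rotation invariance. Averaging over $\xi_3$ therefore leaves $v^b(\chi_2\Delta)^j$. Multiply by $\sigma^a\chi_2^a/\nu_2(a+j)$ and average over $\chi_2$. $\square$

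We next record a Gaussian identity. Suppose that complex vectors $\mathbf W,\mathbf D$ have jointly normal real and imaginary parts, with $\mathbb E\mathbf W=0$, $\mathbb E\mathbf W\mathbf W^\top=0$ and $\mathbb E\mathbf W\mathbf D^\top=\mathrm{diag}(g_k)$. No complex conjugates are taken. Then
$$\mathbb E\,e^{\mathbf a^\top\mathbf W+\mathbf t^\top\mathbf D}=e^{\sum_ka_kt_kg_k}\,\mathbb E\,e^{\mathbf t^\top\mathbf D}.$$
Comparing coefficients of $\prod_k(a_kt_k)^{m_k}$ gives
$$\mathbb E\prod_k\frac{(W_kD_k)^{m_k}}{m_k!}=\prod_kg_k^{m_k}.\tag{A.1}$$

*Proof of Lemma 2.* Condition on $\mathcal F$. The $U_l$ are independent, with mean $A^\dagger$ and $\mathbb E(U_l-A^\dagger)^2=\lambda^2$. Since $1+\omega+\omega^2=1+\omega^2+\omega^4=0$, we have $\mathbb EW=\mathbb EW^2=0$. By (4), $\mathbb EWD=\lambda^2v_1(\tau_1-u)$. The formula for the mean follows from (A.1) and Lemma 1.

For the norm, drop the index of the first session and write
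$$W=W_0+\mathrm i\sigma\xi/\sqrt q,\qquad D=\Delta-uvX-\mathrm iuv\sigma\xi/\sqrt q.$$
Here $W_0$ is observed, centred and normal, with bounded variance. After expansion and substitution, $Q_m$ is the real part of a linear combination, with coefficients of total modulus at most $c^m$, of terms
$$W_0^{m-l}\,\xi^a\,X^{j'+p}\cdot\frac{\iota_p\,\rho^aS^{j-p}}{\nu_2(a+j)}\cdot\frac{r^{p+b}}{\nu_1(p+b)}.$$
The indices satisfy $l\le m$, $j+j'+l'=m$, $a=l+l'$, $b=j'+l'$ and $p\le j$.

Apply Hölder's inequality with exponent 12 to the six random factors. The $k$th powers of $W_0,\xi,\rho,r$ have $L^{12}$ norm at most $(c\sqrt k)^k$. For $X$ the bound is $(c\mu\sqrt k)^k$, and for $S$ it is $(c\mu k)^k$, by (4). Also $|\iota_p|\le p^{p/2}$, $\nu_1(k)\ge(k/c)^{k/2}$ and, with $0^0=1$,
$$\nu_2(a+j)\ge\{(a+j)/e\}^{(a+j)/2}\ge c^{-m}a^{a/2}(j-p)^{(j-p)/2}p^{p/2}.$$
Each term therefore has $L^2$ norm at most
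$$c^m\mu^{j+j'}m^{\{(m-l)+a+(j'+p)+(j-p)\}/2}\le(c\mu)^mm^m.$$
This count omitted the factor $1/m!$ in the definition of $Q_m$. Since $m^m/m!\le e^m$, the bound follows. $\square$

### A.2. Proof of Theorem 1

Let $\mathbf U_i=(U_{ik})_k$. The matrix $\Theta_\alpha$ is identified, because it equals $\mathbb E\mathbf U_2\mathbf U_2^\top-\mathbb E\mathbf U_2\,\mathbb E\mathbf U_2^\top$. For real $u_1,\dots,u_K$, put
$$\mathbf W=\Theta_\alpha^{-1}(\mathbf U_1+\omega\mathbf U_2+\omega^2\mathbf U_3),\qquad D_k=\Delta_{1k}-u_kv_{1k}U_{1k}.$$
Given the error parameters, (A.1) applies with $g_k=v_{1k}(\tau_{1k}-u_k)$.

The substitutions of Lemma 1 are conditionally independent across sessions. Applying them to every session of participant 1 produces a statistic with mean $\mathbb E\prod_kg_k^{m_k}$. All moments of the bounded vector $(g_k)$ are thus identified, and hence so is its law. In particular,
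$$\mathbb P(g_k\le0\text{ for all }k)=\mathbb P(\tau_{1k}\le u_k\text{ for all }k)$$
is identified. $\square$

### A.3. Tools for the lower bounds

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two data distributions have total variation distance at most $t$. Then the errors of any test between them sum to at least $1-t$. If their targets are at distance $x$, every estimator has risk at least $x(1-t)/2$ at one of them. For $N$-fold products, one may take $t=(NH^2)^{1/2}$, where $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2\le\min(2,\chi^2)$ refers to one observation.

In all lower bounds, $\vartheta$ is known, $\sigma_{ik}=\sigma_+$ and $v_{ik}=v_-$.

**Lemma 3.** *For every $n$, a participant's data can be generated from a pair $(\mathbf A,Y)$ by a mechanism free of $\tau$. Given $\mathbf A$ and $\tau$, the variable $Y$ is $\mathcal N(\tau,1/J)$, where*
$$J=s_0^2(\mathbf 1^\top\Theta_\beta^{-1}\mathbf 1+\mathbf A^\top\Theta_\gamma^{-1}\mathbf A).$$
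*We have $\mathbb EJ^2\lesssim K^2$, and $\mathbb Ee^{zJ}<\infty$ for $z<1/(2s_0^2\eta^2)$. With $J_0=s_0^2K\lambda_\alpha^2/\lambda_\gamma^2$, there is a constant $z_0>0$ such that*
$$\log\mathbb Ee^{zJ}\le zJ_0+cz(1+Kz),\qquad0\le z\le z_0.\tag{A.2}$$

*Proof.* By (2), the data can be generated from $(\mathbf A,\ \mathbf B+s_0\tau\mathbf 1,\ \mathbf C-s_0\tau\mathbf A)$. Given $\mathbf A$, this is a normal linear model in $\tau$ with information $J$. Its generalized least squares estimate $Y$ is sufficient.

Splitting $\mathbf A$ into its average $\bar A\sim\mathcal N(A_0,\psi_\alpha^2+\lambda_\alpha^2/K)$ and the independent deviations from that average gives
$$\frac J{s_0^2}=\frac K{\lambda_\beta^2+K\psi_\beta^2}+\frac{K\bar A^2}{\lambda_\gamma^2+K\psi_\gamma^2}+\frac{\lambda_\alpha^2}{\lambda_\gamma^2}\chi^2_{K-1}.$$
The first two terms sum to at most $c(1+\bar A^2)$. The assertions follow from the moments and moment generating functions of central and noncentral chi-squared variables. $\square$

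The least favourable laws lie on two interlaced lattices. For $T,w>0$ and $j=0,1$, let $\Pi_j$ put mass proportional to $e^{-\tau^2/(2w^2)}$ on the points of $\Lambda_j=\{(2l+j)\pi/T:l\in\mathbb Z\}$. The next argument uses the smoothing property of lattice Gaussians (compare Micciancio and Regev, 2007).

**Lemma 4.** *For every $z>0$, the laws of $(\mathbf A,Y)$ under $\tau\sim\Pi_0$ and $\tau\sim\Pi_1$ satisfy*
$$H^2\lesssim\exp(-2T\sqrt z+z/w^2)\,\mathbb Ee^{zJ}.$$
*If $Tw\ge3$, then $\Pi_j(|\tau|>x)\le4e^{-x^2/(2w^2)}$ for all $x>0$.*

*Proof.* Let $\phi_h$ be the $\mathcal N(0,h^2)$ density. Poisson summation gives
$$\theta_j(m,h):=\frac{2\pi}T\sum_{\tau\in\Lambda_j}\phi_h(\tau-m)=1+2\sum_{l\ge1}(-1)^{jl}e^{-l^2T^2h^2/2}\cos(lTm).$$
Put $h^2=1/(J+w^{-2})$. On completing the square, the density of $Y$ given $\mathbf A$ is
$$\phi_{\sqrt{w^2+1/J}}(y)\,\frac{\theta_j(h^2Jy,h)}{\theta_j(0,w)}.$$
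Let $p=e^{-T^2h^2/2}$, and note that $h\le w$. If $p\le1/10$, the ratio of the two densities is uniformly $1+O(p)$, so the conditional $H^2$ is $O(p^2)$. The same bound is trivial if $p>1/10$. Finally,
$$T^2h^2\ge2T\sqrt z-z(J+w^{-2}),$$
and averaging over $\mathbf A$ proves the first claim.

If $Tw\ge3$, the moment generating function of $\Pi_j$ is $e^{t^2w^2/2}\theta_j(tw^2,w)/\theta_j(0,w)\le2e^{t^2w^2/2}$. Chernoff's bound proves the second claim. $\square$

### A.4. Proof of Theorem 2

*Lower bound.* Consider the two laws on $\{0,\tau_+\}$ that give mass $1/2\pm1/(8\sqrt N)$ to zero. They yield the bound $N^{-1/2}$ even if the $\tau_i$ are observed. For bounded $N$ this proves the whole lower bound.

For large $N$, apply Lemma 4 with
$$w=\frac{\tau_+}{2\sqrt L},\qquad T=c_1\sqrt{L(K+L)},\qquad z=\frac{z_0L}{K+L}.$$
By (A.2), $H^2\lesssim\exp(-2c_1\sqrt{z_0}\,L+cL)$. Choose $c_1$ so large that this is at most $N^{-2}$ and $Tw\ge3$.

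Conditioning $\Pi_j$ on $[-\tau_+,\tau_+]$ changes it by at most $4N^{-2}$ in total variation. The two resulting data distributions are therefore within $8/N+cN^{-1/2}\le1/2$. Every point of $\Lambda_0$ is at least $\pi/T$ from $\Lambda_1$, so the two laws of $\delta$ are at Wasserstein distance at least $(1+\tau_+^2)^{-3/2}\pi/T$. Le Cam's bound gives the second term.

*Upper bound, step 1: one unit.* Condition on $\mathcal F$ and the pilot sessions. Write $\|\cdot\|$ for the conditional $L^2$ norm, and fix $|u|\le\tau_+$. Let $g_k=\lambda^2v_k(\tau_i-u)$, where $v_k$ belongs to the first session of triple $k$. Their average is $\bar g=h_i(\tau_i-u)$, with $h_i\asymp1$. Define the entire function $\Xi$ by
$$\hat f_i(t,u)=e^{\mathrm it\bar g}\{1+\Xi(t)\}.$$

Multiply the $k$th factor of $\hat f_i$ by $e^{-\mathrm itg_k/K'}$. By Lemma 2 and multiplication of power series, the result has mean one and differs from one by at most $e^{c\mu_i|t|/K'}-1$ in norm, for every complex $t$. The factors are independent. Hence $\mathbb E\Xi(t)=0$ and
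$$\|\Xi(t)\|^2\le\{1+(e^{c\mu_i|t|/K'}-1)^2\}^{K'}\le e^{c\,\ell(\mu_i|t|)},\qquad\ell(x)=\min(x^2/K',x).$$

Put $t_0=2(T_i+\sqrt{K'}/\mu_i)$. Since $\ell(x+y)\le4\ell(x)+4\ell(y)$ and $\ell(\sqrt{K'})\le1$, on the circle $|t|=t_0$ we have
$$\|\Xi(t)\|\lesssim\mathcal E_i:=e^{c\,\ell(\mu_iT_i)}.$$
As $\Xi(0)=0$, Cauchy's formula gives, for $0\le t\le T_i$,
$$\|\Xi(t)/t\|\lesssim\mathcal E_i/t_0,\qquad\|\{\Xi(t)/t\}'\|\lesssim\mathcal E_i/t_0^2.\tag{A.3}$$

By Fourier inversion,
$$\hat F_i(u)=\mathbb P_\zeta\{\tau_i+\zeta/(h_iT_i)\le u\}+\mathrm{Rem}_i(u),$$
where the remainder
$$\mathrm{Rem}_i(u)=-\frac1\pi\operatorname{Im}\int_0^{T_i}e^{\mathrm it\bar g}\,\frac{\Xi(t)}t\,\kappa(t/T_i)\,dt$$
has conditional mean zero. The first term is within $\mathbb E|\zeta|/(h_iT_i)\lesssim\hat\mu_i/T$ of $1(\tau_i\le u)$ in $L^1(du)$.

Bounding the integral directly by (A.3), and again after one integration by parts, gives
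$$\|\mathrm{Rem}_i(u)\|\lesssim\mathcal E_i\min\{1,(t_0|\tau_i-u|)^{-1}\}.$$
Consequently $\int_{-\tau_+}^{\tau_+}\|\mathrm{Rem}_i(u)\|^2du\lesssim\mathcal E_i^2/t_0\le\mathcal E_i^2\mu_i/\sqrt{K'}$.

The remainders are conditionally independent across units. Adding the error of the empirical distribution of the $\tau_i$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\,\mathcal W(\hat F,F)\lesssim\frac1{\sqrt N}+\frac{\max_i\mathbb E\hat\mu_i}T+\left\{\frac{\max_i\mathbb E(\mu_i\mathcal E_i^2)}{N\sqrt{K'}}\right\}^{1/2}.\tag{A.4}$$

*Step 2: the bandwidths.* We show that, for small $c_0$,
$$\mathbb E\hat\mu_i\lesssim1,\qquad\mathbb E(\mu_i\mathcal E_i^2)\lesssim N^{1/4}.\tag{A.5}$$
In Scheme I, $\mu_i\lesssim1$ and $\ell(\mu_iT_i)\le cc_0L$, so (A.5) holds.

In Scheme II, Jensen's inequality and $\mathbb E\chi_2^{-3/2}<\infty$ give $\mathbb E\,\mathrm{av}(\rho)^{-3/2}\lesssim1$. The first bound then follows from Hölder's inequality. For the second, use (3) to write, in a pilot session,
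$$S_k=\rho_k(\tau_is_kA^\dagger-C^\dagger)+\rho_k\xi_k^*+v_kX_k\xi_{3k}.$$
Given $\mathcal F$, the $\xi_k^*$ are independent centred normal variables of bounded variance, independent of the $\rho_k$. Consider the three averages
$$\mathrm{av}(X)-A^\dagger,\qquad\mathrm{av}(\rho\xi^*),\qquad\mathrm{av}(vX\xi_3).$$
They are centred normal given, respectively, $\mathcal F$, $(\mathcal F,(\rho_k))$ and $(\mathcal F,(X_k))$. Their variances are at most $c/K'$, $c\,\mathrm{av}(\rho^2)/K'$ and $c\,\mathrm{av}(X^2)/K'$.

Let $\Gamma$ be the largest absolute value of the three standardized averages. Solving for $A^\dagger$ and then $C^\dagger$ yields
$$\mu_i\lesssim\hat\mu_i(1+\Gamma/\sqrt{K'}).$$
Since $K'\asymp K\gtrsim L$, it follows that
$$\ell(\mu_iT_i)\le\frac{T^2\mu_i^2}{K'\hat\mu_i^2}\le cc_0^2(L+\Gamma^2).$$
Each standardized average is standard normal given $\mathcal F$. Hence $\mathbb E(\mathcal E_i^2\mid\mathcal F)\lesssim N^{1/4}$ for small $c_0$. Together with $\mathbb E\mu_i\lesssim1$, this proves (A.5).

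*Step 3.* The last term of (A.4) is now at most $cN^{-3/8}K'^{-1/4}$. In Scheme I this is $O(1/L)$. In Scheme II it is $O(N^{-1/2})$ if $K\ge\sqrt N$, and otherwise it is $O(N^{-1/4}K^{-1/2})=O\{(KL)^{-1/2}\}$. $\square$

### A.5. Proof of Theorem 3

*Lower bound.* Fix $a>0$. Use $\Pi_0,\Pi_1$ without truncation, with $T=(1+a)T_*$ and $w=L^{-1/4}$. By the tail bound in Lemma 4, both laws concentrate at zero and eventually belong to $\mathcal G_4$. Since $d\delta/d\tau=1$ at zero, their Wasserstein distance on the $\delta$ scale is at least $\{1-o(1)\}\pi/T$.

In case (a), take $z=1/\{2(1+a)s_0^2\eta^2\}$. Lemmas 3 and 4 give
$$H^2\le\exp\{-\sqrt{1+a}\,L+o(L)\}.$$
In case (b), take $z=L/J_0\to0$. Since $T_*^2=J_0L$, (A.2) gives
$$H^2\le\exp\{-(1+2a)L+o(L)\}.$$
In both cases $NH^2\to0$, so the risk is at least $\{1-o(1)\}\pi/(2T)$. Let $a\downarrow0$.

*Upper bound, step 1: the kernel.* Put
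$$\Phi(x)=\frac12+\frac12\int_0^1\sin(tx)\cot(\pi t/2)\,dt.$$
For $x>0$, integrate $e^{\mathrm itx}\cot(\pi t/2)$ around the half-strip above $[0,1]$, indented at zero. Taking imaginary parts gives
$$1-\Phi(x)=\frac{\sin x}2\int_0^\infty e^{-xy}\tanh(\pi y/2)\,dy.$$
Also $\Phi(-x)=1-\Phi(x)$, so $\Phi$ is bounded. Since $\int_0^\infty|\sin x|e^{-xy}dx=\coth(\pi y/2)/(1+y^2)$,
$$\int|\Phi(x)-1(x\ge0)|\,dx=\frac\pi2.\tag{A.6}$$

*Step 2: deconvolution.* Suppose for now that $\vartheta$ is known, and drop the index $i$. By (3),
$$Y=\tau^*-\frac{\mathbf e^\top(\mathbf C-C_0\mathbf 1)}{\bar V},\qquad\tau^*=\frac1{\bar V}\sum_ke_k\left(\tau s_kA_k-\frac{v_k\xi_{2k}}{\sqrt{q_k}}+\frac{v_kX_k\xi_{3k}}{\rho_k}\right).$$
The vector $\mathbf C$ is independent of $\tau^*$, $\bar V$, $\mathbf e$ and the retention event jointly. In both cases $\mathbf e^\top\Theta_\gamma\mathbf e=\varsigma_\gamma^2$. Averaging $\hat F_i(u)$ over $\mathbf C$ therefore gives exactly $\Phi\{T(u-\tau^*)\}$. By (A.6), this function is within $\pi/(2T)$ of $1(\tau^*\le u)$ in the loss $\mathcal W$.

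*Step 3: the law of $\tau^*$ given retention.* In case (a), given the error parameters, $\mathbf e^\top\mathbf X$ is normal with fixed mean and variance $\varsigma_\alpha^2+O(1/n)$. By Mills' ratio, the retention probability is $p_0\{1+O(L/n)\}$, where $p_0=\exp\{-L/2+O(\sqrt L)\}$ does not depend on those parameters. Retention thus changes the law of $\tau$ by $O(L/n)=o(1/T)$ in total variation. In case (b) there is no change.

For the rest of this step, condition on the error parameters and on retention. Orders of random variables refer to each fixed $L^p$ norm, uniformly in $G$. We claim that
$$X_k-A_k=O(n^{-1/2}),\qquad|\mathbf X|=O(V_*),\qquad\sum_ke_ks_kX_k\ge V_*-O(1).\tag{A.7}$$

In case (a), $\mathbf e^\top\mathbf X=O(\sqrt L)$. Given $\mathbf e^\top\mathbf X$, the normal vector $\mathbf X-\mathbf A$ has mean $O(\sqrt L/n)$ and covariance $O(1/n)$. The vector $(\mathbf I-\mathbf e\mathbf e^\top)\mathbf A$ is independent of retention. Hence $\mathbf X=(\mathbf e^\top\mathbf X)\mathbf e+O(1)$, and (A.7) follows from $\sum_ke_k^2s_k\ge s_0$.

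In case (b), the first two claims follow from (3). Put $\mathbf X^\perp=\mathbf X-\bar X\mathbf 1$ and $\mathbf s=(s_k)_k$. Then
$$\sum_ke_ks_kX_k\ge s_0|\mathbf X^\perp|+\bar X\,\mathbf s^\top\mathbf X^\perp/|\mathbf X^\perp|.$$
On $\mathbf 1^\perp$, the centred normal vector $\mathbf X^\perp$ has covariance between $\lambda_\alpha^2\mathbf I$ and $(\lambda_\alpha^2+c/n)\mathbf I$. Thus $|\mathbf X^\perp|=\lambda_\alpha\sqrt K+O(1)$, $1/|\mathbf X^\perp|=O(K^{-1/2})$ and $\mathbf s^\top\mathbf X^\perp=O(\sqrt K)$. As $\bar X=O(1)$, (A.7) follows.

By (3), $r_k/\rho_k-s_k$ and $1/\rho_k$ are $O(n^{-1/2})$ and independent of $(\mathbf A,\mathbf X)$. Together with (A.7), this gives $V\ge V_*-O(1)$. Markov's inequality then yields
$$\mathbb P(V<V_0)=O\{(\varepsilon V_*)^{-4}\}=o(1/T).$$
On the event $V\ge V_0$,
$$\tau^*-\tau=\frac1V\sum_ke_k\left\{\tau\Big(s_kA_k-\frac{r_k}{\rho_k}X_k\Big)-\frac{v_k\xi_{2k}}{\sqrt{q_k}}+\frac{v_kX_k\xi_{3k}}{\rho_k}\right\}.$$
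By (A.7) and the Cauchy–Schwarz inequality, this is $O\{(1+|\tau|)n^{-1/2}\}$, and $n^{-1/2}=o(1/T)$. Since the $\delta$ scale is bounded, the law of $\tau^*$ given retention is within $o(1/T)$ of $F$ in $\mathcal W$.

*Step 4: sampling error.* Let $x=T^2\varsigma_\gamma^2/(2V_0^2)$. This equals $(1-\varepsilon)^2L/4$ in case (a) and $(1-\varepsilon)^2L/2$ in case (b). For every $u$,
$$|\hat F_i(u)|\le\sup|\Phi|+\int_0^1(e^{t^2x}-1)\cot(\pi t/2)\,dt\lesssim e^x.$$
In case (a), Chebyshev's inequality shows that at least $Np_0/4$ participants are retained, except with probability $O(N^{-1/3})$. The exceptional event is negligible because the loss is at most 2.

Given the retained set, the summands are independent. In both cases the integrated standard deviation of their average is at most
$$\exp\{-\varepsilon L/4+O(\sqrt L)\}=o(1/T).$$
Steps 2–4 bound the risk by $\{1+o(1)\}\pi/(2T_*)$, uniformly over $\mathcal G_4$.

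*Step 5: unknown $\vartheta$.* Use the first $\min(K,2)$ sessions of the reserved participants. Put
$$U=X+\mathrm ix_1/\sqrt q,\qquad U'=\mathbf Z^\top\mathbf R/q+\mathrm iy_1/\sqrt q,\qquad C'=C+BA.$$
Given the session parameters, $(U,U')-(A,C')$ has independent, identically distributed centred normal real and imaginary parts. Every polynomial in $(U_k,U_k')_k$ therefore has the same mean as that polynomial in $(A_k,C_k')_k$. Moreover,
$$\mathbb E(C_k'\mid\mathbf A)=C_0+B_0A_k,$$
$$\mathbb E(C_k'C_l'\mid\mathbf A)=\mathbb E(C_kC_l)+B_0C_0(A_k+A_l)+\mathbb E(B_kB_l)A_kA_l.$$
These polynomial regressions have nonsingular Gram matrices. It follows that $C_0$ and the entries of $\Theta_\alpha,\Theta_\gamma$ are smooth functions of finitely many moments, each of degree at most two in $U'$. The corresponding sample moments have variance $O(1/N)$ on $\mathcal G_4$. All estimation errors are thus at most $N^{-1/4}$, except with probability $O(N^{-1/2})$.

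Condition on such estimates. The retention threshold, $V_0$ and $T$ change by factors $1+O(N^{-1/4})$, which affects none of the bounds. Since the estimated matrices keep the form in Section 2.2, $\mathbf e$ may be chosen as a true eigenvector, and for large $N$ it is a maximizing one. The error in $C_0$ shifts $\tau^*$ by $O(N^{-1/4})$. The error in $\varsigma_\gamma^2$ multiplies the integrand of $\Phi$ by $e^{t^2x'}$ with $x'=O(LN^{-1/4})$, which changes the conditional mean uniformly by $O(LN^{-1/4})$. All these changes are $o(1/T)$, because $T=N^{o(1)}$. $\square$

### A.6. Proof of Theorem 4

*Upper bound.* Here $N'\asymp N$ and $K'\asymp K$. Use $g_k,h_i$ from Section A.4, and put $Q_k^\circ=Q_{1,ik}-g_k$. The contribution of unit $i$ to $N'\hat\Omega(u)$ is
$$h_i^2(\tau_i-u)^2+\frac1{K'^2}\Big\{\sum_k(Q_{2,ik}-g_k^2)+2\sum_{k\ne l}g_lQ_k^\circ+\sum_{k\ne l}Q_k^\circ Q_l^\circ\Big\}.$$
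By Lemma 2, the second part is conditionally centred, with variance at most $c\mu_i^4\{(\tau_i-u)^2/K+K^{-2}\}$. The variable $\mu_i$ is independent of $\tau_i$ and has bounded fourth moment.

Let $u_0=\mathbb E\tau_i$, $\varsigma=\mathrm{sd}(\tau_i)$ and $y=u-u_0$. The average of the centred parts is a quadratic $a_0+a_1y+a_2y^2$. Evaluating it at $u_0$, and interpolating at $0,\pm\tau_+$, gives
$$\|a_0\|_2\lesssim\frac\varsigma{\sqrt{NK}}+\frac1{K\sqrt N},\qquad\|a_1\|_2+\|a_2\|_2\lesssim\frac1{\sqrt{NK}}.\tag{A.8}$$
Under the null, $\min_u\hat\Omega(u)\le a_0$ and $\varsigma=0$. A large $c_*$ therefore makes the size at most $\alpha/2$.

Under the alternative, $\varsigma\ge\mathrm{sd}(\delta_i)\ge b(N^{-1/2}+K^{-1/2}N^{-1/4})$. Take $b\ge1$. Since the $\tau_i$ are bounded, Chebyshev's inequality shows that, with probability $1-O(b^{-2})$,
$$\frac1{N'}\sum_i(\tau_i-u_0)^2\ge\frac{\varsigma^2}2,\qquad\Big|\frac1{N'}\sum_i\tau_i-u_0\Big|\le\frac\varsigma4.$$
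On this event, $N'^{-1}\sum_i(\tau_i-u)^2\ge(\varsigma^2+y^2)/4$ for all $u$. By (A.8), $\|a_j\|_2\lesssim\varsigma^{2-j}/b$ for $j=0,1,2$. Hence, for large $b$ and with probability at least $1-\alpha/2$,
$$\min_u\hat\Omega(u)\gtrsim\varsigma^2\ge\frac{b^2}{K\sqrt N}.$$
The test rejects once $b$ is large enough.

*Lower bound.* Compare $\tau\equiv0$ with $\tau=\pm t$, each sign having probability one half. In the experiment of Lemma 3, the conditional likelihood ratio is $e^{-Jt^2/2}\cosh(JtY)$. The conditional $\chi^2$ divergence is therefore $\cosh(Jt^2)-1$, and
$$H^2\le\mathbb E\min\{2,\cosh(Jt^2)-1\}\lesssim K^2t^4.$$
The total variation distance is at most $\alpha$ when $t$ is a small multiple of $K^{-1/2}N^{-1/4}$. This alternative has $\mathrm{sd}(\delta_i)\asymp t$.

Next compare $\tau\equiv0$ with the law that moves mass $\alpha/(2N)$ to $\tau_+$. The total variation distance between the data distributions is again at most $\alpha$, while $\mathrm{sd}(\delta_i)\gtrsim\sqrt{\alpha/N}$. Whichever alternative has the larger standard deviation proves the claim. $\square$
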